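# On Strong Consistency of the Robustified Recursive Newton-Raphson Algorithm for Stable ARX Systems: An Integral Test for Symmetric Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** The robustified recursive Newton-Raphson algorithm passes the prediction error through a bounded nonlinearity, but builds its weighting matrix from unmodified regressors. This paper determines the noise distributions for which it is strongly consistent. The system is a stable ARX system with at least one autoregressive term, started at rest. Its input and noise are independent, symmetric, nondegenerate i.i.d. sequences, and the input has all moments. The nonlinearity is fixed, odd, monotone and Lipschitz, and satisfies an identifiability condition. For any initial values, the algorithm is strongly consistent if and only if the noise $\xi$ satisfies

$$\int_1^\infty \frac{\mathbb E\min(|\xi|,x)}{\mathbb E\min(\xi^2,x^2)}\,\frac{dx}{x}=\infty .$$

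Finite variance is sufficient, but no moment is necessary. If the noise tail is of order $x^{-\beta}$ with $0<\beta<2$, as for any Cauchy contamination of normal noise, the autoregressive estimates converge to a wrong limit with probability one, even when started at the true parameter.

**Keywords:** Recursive algorithms, robust identification, strong consistency, infinite variance, integral test.

## 1 Introduction

The usual way to protect an estimator against outliers is to pass its residuals through a bounded function [1]. Kovačević, Kovačević and Đurović [2] combined this device with a Newton-Raphson weighting matrix to identify linear dynamic systems recursively. They remark that a bounded nonlinearity makes finite noise variance unnecessary, and they test the algorithm on Cauchy outliers.

In a dynamic system, however, every outlier enters the algorithm twice. It first appears in the prediction error, where it is clipped. It then appears in the regressor, where it permanently reduces the weighting matrix. Least squares can compensate, because its corrections grow with the prediction error. Indeed, it remains strongly consistent for autoregressions whose noise is attracted to a non-Gaussian stable law [3]. Clipped corrections cannot grow in this way. One may therefore ask against which outlier distributions the robustified algorithm is actually consistent.

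The purpose of this article is to answer that question for stable systems with symmetric i.i.d. input and noise, under conditions A1–A4 below. The answer is a necessary and sufficient integral test on the noise law. It does not involve the system coefficients, the orders, the tuning constants or the initial values. Moreover, for power tails of index below two, the probability of convergence to the true parameter is zero.

## 2 Problem Formulation

Consider the system

$$y_n=\theta^TZ_n+\xi_n,\qquad Z_n=[y_{n-1},\dots,y_{n-p},u_{n-1},\dots,u_{n-m}]^T, \tag{1}$$

with $y_n=u_n=\xi_n=0$ for $n\le0$. The first $p$ coordinates of $\theta$ form its autoregressive part. Up to a sign convention, the algorithm (9), (18) of [2] is

$$\hat\theta_n=\hat\theta_{n-1}+\Gamma_nZ_n\,\psi(y_n-Z_n^T\hat\theta_{n-1}), \tag{2}$$

$$\Gamma_n^{-1}=\Gamma_{n-1}^{-1}+\alpha Z_nZ_n^T. \tag{3}$$

Here $\alpha>0$, $\hat\theta_0$ and the positive definite matrix $\Gamma_0$ are arbitrary and deterministic. The following conditions are assumed throughout.

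- **A1** $p\ge1$, $m\ge0$, and the zeros of $z^p-\theta_1z^{p-1}-\dots-\theta_p$ lie in the open unit disc.
- **A2** The $\xi_n$, $n\ge1$, are independent copies of a symmetric variable $\xi$ with $\mathbb P(\xi\ne0)>0$.
- **A3** The $u_n$, $n\ge1$, are i.i.d., symmetric and independent of the noise, with positive variance and finite moments of all orders.
- **A4** The function $\psi$ is odd, nondecreasing, bounded and Lipschitz, and $\phi(e)=\mathbb E\psi(e+\xi)>0$ for $e>0$.

Huber's function with threshold $k$ satisfies A4 whenever $\mathbb P(|\xi|\le k)>0$. Condition A3 covers Gaussian white and random binary inputs. If $m=0$, the $u_n$ are auxiliary variables and all input blocks below are empty.

The algorithm is *strongly consistent* if $\hat\theta_n\to\theta$ with probability one (w.p.1).

## 3 Review of Known Convergence Results

The convergence theorem of [2] assumes finite noise variance and the sector condition

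$$e\,\phi(e)\ge\tfrac12\alpha e^2\quad\text{for all } e. \tag{4}$$

Since $|\phi|\le\|\psi\|_\infty$, no bounded $\psi$ satisfies (4). Contrary to the discussion there, that theorem therefore does not cover Huber's function, even for Gaussian noise.

The closest positive result known to us is that of Cipra and Romera [4]. They prove strong consistency of a robustified Kalman recursion for the scalar AR(1) parameter in a finite-variance setting. Campbell [5] treats autoregressions with heavy-tailed innovations, using scalar gains and downweighted regressors. Sharia [6] gives general sufficient conditions for recursive estimators, in terms of the sign and the accumulated size of their conditional drift.

For binary and saturated observations, the quasi-Newton algorithms of [7, 8] converge under weak excitation, but use projection onto a known compact set. The recent two-step method of [9] avoids projection for bounded, persistently exciting regressors and Gaussian noise.

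With infinite variance, least squares and off-line M-estimators are studied in [3, 10]. The reduction of all later gains by one large sample also occurs in AdaGrad, for which Jiang [11] finds sharp moment thresholds for a different convergence criterion. We know of no earlier necessary and sufficient condition on the noise law for (2), (3).

The form of our test is inspired by Erickson's test for random walks without a mean [12], and we use his renewal inequality. We also use the standard averaging device of holding the estimate fixed over several steps [13].

## 4 Properties of the Weighting Matrix

After rescaling $\psi$, $\Gamma_n$ and the input, we may take $\alpha=1$ and $\mathbb Eu_1^2=1$. Let $\mathcal F_n=\sigma(\xi_i,u_i:i\le n)$ and $d=p+m$. The letters $c,C$ denote positive constants that may change from line to line.

By A1, the output block of $Z_n$ equals $\sum_{j\ge1}(f_j\xi_{n-j}+\bar f_ju_{n-j})$, where $|f_j|+|\bar f_j|\le C\rho^j$ for some $\rho\in(0,1)$. The matrix $[f_1\cdots f_p]$ is upper triangular with unit diagonal. Put

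$$Y_n=\sum_{j\ge1}f_j\xi_{n-j}+\sum_{j>m}\bar f_ju_{n-j},\qquad U_n=[u_{n-1},\dots,u_{n-m}]^T. \tag{5}$$

The algorithm keeps its form under an invertible linear change of regressors, so from now on $Z_n=(Y_n,U_n)$. The advantage is that $Y_n$ does not involve $U_n$.

Let $x_n=(a_n,b_n)$ be the estimation error in these coordinates. Then $a_n$ is still the error of the autoregressive part, and

$$x_n=x_{n-1}+\Gamma_nZ_n\psi(\xi_n-Z_n^Tx_{n-1}).$$

Introduce the following positive quantities, which do not depend on the signs of the data:

$$w_n^2=1+\xi_n^2+u_n^2,\quad S_n=\sum_{i=0}^{n-1}w_i^2,\quad z_n^2=\sum_{j=1}^n\rho^jw_{n-j}^2,\quad \gamma_n=\frac{w_n}{S_{n+1}}. \tag{6}$$

Clearly $S_n\ge n$, $|Z_n|\le Cz_n\le C\sqrt{S_n}$ and $\sum_{i\le n}z_i^2\asymp S_n$. Also $\gamma_n^2\le S_n^{-1}-S_{n+1}^{-1}$. Treating separately the $w_i$ with $i<N$, one obtains $\sum_{n\ge N}z_n^2/S_n^2\le C/S_N$.

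Call $n$ *regular* if $z_n^2\le n^{-1/2}S_n$. Exchangeability gives $\mathbb E(z_n^2/S_n)\le C/n$, so $n$ is irregular with probability $O(n^{-1/2})$. Hence the sum of $n^{-3/4}$ over irregular $n$ is finite, and there are $O(N^{3/4})$ irregular indices up to $N$, w.p.1.

Call a nonnegative sequence $c_n$ *step-like* if $\sum_{n\ge N}c_n^2=O(1/N)$. Both $z_n/S_n$ and $|U_n|/n$ are step-like w.p.1. For a step-like sequence, the Cauchy-Schwarz inequality on dyadic blocks gives

$$\sum_n n^{-1/4}c_n<\infty,\qquad \sum_{n\in\mathcal N}c_n<\infty \tag{7}$$

for every set $\mathcal N$ with $O(N^{3/4})$ elements up to $N$.

Write $\Gamma_n^{-1}=\begin{bmatrix}A_n&B_n\\B_n^T&D_n\end{bmatrix}$ and $\Gamma_nZ_n=(g_n,h_n)$, and let $P_n$ be the upper left block of $\Gamma_n$. Then

$$P_n^{-1}=A_n-B_nD_n^{-1}B_n^T,\quad g_n=P_n(Y_n-B_nD_n^{-1}U_n),\quad h_n=D_n^{-1}(U_n-B_n^Tg_n). \tag{8}$$

The matrix inversion lemma gives

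$$\Gamma_{n-1}-\Gamma_n=(1+Z_n^T\Gamma_{n-1}Z_n)\,\Gamma_nZ_nZ_n^T\Gamma_n. \tag{9}$$

In particular, $|g_n|^2\le\operatorname{tr}(P_{n-1}-P_n)$ and $|\Gamma_nZ_n|^2\le\operatorname{tr}(\Gamma_{n-1}-\Gamma_n)$.

**Lemma 1** *There is a deterministic positive definite matrix $H$, equal to $\sum_jf_jf_j^T$ if $\mathbb E\xi^2=\infty$, such that w.p.1, along regular $n$,*

$$A_n=S_n(H+o(1)),\quad B_n=O(n^{1/10}\sqrt{S_n}),\quad D_n=n(I+O(n^{-1/3})), \tag{10}$$

$$g_n=\frac{(H^{-1}+o(1))Y_n}{S_n}+O(n^{-13/10}),\quad \sqrt{S_n}\,g_n=O(n^{-1/4}),\quad h_n=\frac{U_n}n+O(n^{-23/20}). \tag{11}$$

*Moreover, w.p.1, for all large $n$ and a deterministic $C$,*

$$\operatorname{tr}\Gamma_n\le C/n,\qquad \operatorname{tr}P_n\le C/S_{\lceil n/2\rceil},\qquad |U_n|\le n^{1/10}. \tag{12}$$

*Consequently $|\Gamma_nZ_n|$ is step-like.*

**Lemma 2** *Let*

$$\mathcal I=\int_1^\infty \frac{\mathbb E\min(|\xi|,x)}{\mathbb E\min(\xi^2,x^2)}\,\frac{dx}{x}. \tag{13}$$

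*The series $\sum\gamma_n$ diverges w.p.1 if $\mathcal I=\infty$, and converges w.p.1 if $\mathcal I<\infty$.*

The last lemma is deterministic. It describes the effect of one large outlier at time $\tau$.

**Lemma 3** *Let $T=\operatorname{diag}(sI_p,\tilde sI_m)$ with $s,\tilde s>0$. Suppose that $T\Gamma_\tau T$, its inverse, and the vectors $T^{-1}(Y_{\tau+j}-\xi_\tau f_j,\,U_{\tau+j})$, $1\le j\le p$, have norms at most $K$. There is $C_K$, depending only on $K$ and the system, such that $|\xi_\tau|\ge C_Ks$ implies*

$$\operatorname{tr}P_{\tau+p}+\sum_{n>\tau}|g_n|^2\le C_K\,\xi_\tau^{-2}.$$

The lemmas are proved in Appendix A.

## 5 Convergence Analysis

**Theorem 1** *Consider the model (1) and the algorithm (2), (3) under A1–A4, with any fixed $\alpha$, $\Gamma_0$ and $\hat\theta_0$. The algorithm is strongly consistent if and only if $\mathcal I=\infty$.*

*If $\mathcal I<\infty$, there is a finite random variable $\Lambda$, not depending on $\psi$ or $\hat\theta_0$, such that*

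$$\sum_n|a_n-a_{n-1}|\le\|\psi\|_\infty\Lambda\quad\text{w.p.1}. \tag{14}$$

*The autoregressive part of $\hat\theta_n$ then converges w.p.1, and its limit is wrong with positive probability.*

**Theorem 2** *Suppose in addition that, for some $0<\beta<2$ and all large $x$,*

$$cx^{-\beta}\le\mathbb P(|\xi|>x)\le Cx^{-\beta}. \tag{15}$$

*Then, w.p.1, the autoregressive part of $\hat\theta_n$ converges to a limit different from its true value. This includes the case $\hat\theta_0=\theta$.*

The proofs are given in Appendices B–D.

The Lyapunov function $x_n^T\Gamma_n^{-1}x_n$ of [2] relies on (4). Moreover, under infinite variance the two blocks of the estimate move on different time scales. We use instead the sum of smoothed norms of $a_n$ and $b_n$. In the coordinates (5), symmetry makes the leading drift of each norm nonpositive.

Theorem 2 uses a pair of outliers. A moderate outlier displaces the estimate by a random amount. A much larger one, arriving soon afterwards, reduces the gain so far that the displacement cannot be undone.

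**Remark 1** *The bound (14) uses only A1–A3 and boundedness of $\psi$. It also holds for redescending functions, and for data-dependent functions with a common bound. When $\mathcal I<\infty$, the probability of consistency of any such variant tends to zero as $|a_0|\to\infty$.*

**Remark 2** *If $\mathcal I<\infty$ but (15) fails, we prove only that the probability of failure is positive. We do not determine its value.*

## 6 Examples

Let $\psi$ be Huber's function, and let the noise law be $(1-\varepsilon)N(0,1)+\varepsilon h$, with $0<\varepsilon<1$ and a nondegenerate symmetric outlier law $h$. Both expectations in (13) are comparable to those for $h$ alone, so the verdict does not depend on $\varepsilon$.

If $h$ has finite variance, the integrand is of order $1/x$. If its tail is of order $x^{-2}(\log x)^\nu$ with $\nu>-1$, the integrand is of order $x^{-1}(\log x)^{-1-\nu}$. Under (15) it is $O(x^{-1-\delta})$ for some $\delta>0$. This gives Table 1.

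Table 1. Probability of consistency for different outlier laws.

| Outlier law $h$ | $\mathcal I$ | $\mathbb P(\hat\theta_n\to\theta)$ |
|---|---|---|
| Finite variance (normal, Laplace) | infinite | 1 |
| Student, two degrees of freedom | infinite | 1 |
| Tail of order $x^{-2}(\log x)^\nu$, $\nu>0$ | finite | less than 1 |
| Student, fewer than two degrees of freedom | finite | 0 |
| Cauchy and other non-Gaussian stable laws | finite | 0 |

The last row does not conflict with the small errors reported in [2] after 500 iterations, since Theorem 2 does not say that the limiting error is large.

No moment condition is necessary for consistency. Let $h$ have atoms at $\pm t_1,\pm t_2,\dots$, with total mass $\varepsilon_k$ outside $[-t_k,t_k]$. For $x\le\varepsilon_k^{-1/2}$, the denominator in (13) is at most $t_k^2+2$. Hence

$$\mathcal I\ge c\,\frac{\log(1/\varepsilon_k)}{t_k^2+2}.$$

Given $t_k$, choose $\varepsilon_k\le\varepsilon_{k-1}/2$ so that this bound exceeds $k$. Then choose $t_{k+1}>t_k+e^{1/\varepsilon_k}$. The resulting noise has $\mathbb E\log(1+|\xi|)=\infty$, yet the algorithm is strongly consistent.

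## 7 Conclusion

Under A1–A4, one integral of the noise law decides whether the robustified Newton-Raphson algorithm is strongly consistent. The test establishes global convergence for every finite-variance noise in this class, without projection or a sector condition. It also shows that clipping the prediction error alone destroys consistency under power tails of index below two. Feedback inputs, coloured noise and the variant of [2] with a residual-dependent factor $\alpha$ are not covered.

## Appendix

## A Proofs of the Lemmas

**Proof of Lemma 1.** Put $v_i=(\xi_i,u_i)^T$. For fixed $l\ge1$, the entries of $v_iv_{i-l}^T/S_{i+1}$ are martingale differences by symmetry. By exchangeability, their mean squares for $i>l$ are at most

$$\mathbb E\frac{w_i^2w_{i-l}^2}{S_{i+1}^2}\le\frac1{i(i-1)}.$$

The martingale differences $\xi_iu_i/S_{i+1}$ have mean square at most $i^{-2}$, because $S_{i+1}^2\ge i(1+\sum_{j\le i}\xi_j^2)$. Martingale convergence, Kronecker's lemma and the strong law now give

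$$\sum_{i<n}v_iv_{i-l}^T=o(S_n),\qquad S_n^{-1}\sum_{i<n}v_iv_i^T\to\Pi.$$

Here $\Pi$ is deterministic and diagonal, with $\Pi_{11}>0$. If $\mathbb E\xi^2=\infty$, then $\Pi=\operatorname{diag}(1,0)$.

Write $Y_n=\sum_jG_jv_{n-j}$, so that

$$A_n-A_0=\sum_{j,k}G_j\Big(\sum_{i\le n}v_{i-j}v_{i-k}^T\Big)G_k^T.$$

Each inner sum has norm at most $S_n$. By dominated convergence, the terms with $j\ne k$ contribute $o(S_n)$. In the terms with $j=k$, replacing the inner sum by $\sum_{i<n}v_iv_i^T$ costs $O(z_n^2)$ in total. This proves the first relation in (10), with $H=\sum_jG_j\Pi G_j^T$. This matrix is positive definite because $f_1,\dots,f_p$ span $\mathbb R^p$.

Condition on the noise and on all $|u_i|$. For $k\le m$, the sum $\sum_{i\le n}Y_iu_{i-k}$ is a martingale in the input signs, with increments bounded by $Cz_i\max_{j<n}|u_j|$. Azuma's inequality and the Borel-Cantelli lemma show that it is $O(\sqrt{S_n}\max_{j<n}|u_j|\log n)$. By A3, $\max_{j<n}|u_j|=O(n^{1/20})$. This gives the bounds for $B_n$ and $U_n$.

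Up to bounded terms, the entries of $D_n-nI$ are sums of martingale differences with bounded variance. They are therefore $o(n^{2/3})$, which completes (10).

Along regular $n$, block inversion gives $P_n=(H^{-1}+o(1))/S_n$, and the lower right block of $\Gamma_n$ is $(I+o(1))/n$. Furthermore,

$$P_nB_nD_n^{-1}U_n=O(n^{-4/5}S_n^{-1/2}).$$

Thus (8) yields (11). Finally, $\Gamma_n$ is nonincreasing and $[n/2,n]$ eventually contains a regular index. This proves (12), and the last assertion follows from (9). ∎

**Proof of Lemma 2.** Let $w=w_1$, $\chi(s)=\mathbb E[w/(s+w^2)]$ and $T_k=w_1^2+\dots+w_k^2$. The martingale series $\sum(\gamma_n-\chi(S_n))$ converges, since $\sum_{n\ge1}\gamma_n^2\le1$. As $\chi(1+s)\asymp\chi(s)$, it suffices to study $X_N=\sum_{k=0}^N\chi(T_k)$.

For positive i.i.d. summands, the renewal function $V(s)=\sum_{k\ge0}\mathbb P(T_k\le s)$ satisfies [12]

$$\frac{s}{\mathbb E\min(w^2,s)}\le V(s)\le\frac{2s}{\mathbb E\min(w^2,s)}.$$

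We have $\mathbb EX_\infty=\int_0^\infty V(s)\,\mathbb E[w/(s+w^2)^2]\,ds$. With $s=x^2$, this is finite exactly when

$$\int_1^\infty\frac{\mathbb E[wx^4/(x^2+w^2)^2]}{\mathbb E\min(w^2,x^2)}\,\frac{dx}x<\infty.$$

The numerator lies between $\frac14\{\mathbb E\min(w,x)-x\mathbb P(w>x)\}$ and $\mathbb E\min(w,x)$. The subtracted term has a finite integral, because $x^2\mathbb P(w>x)\le\mathbb E\min(w^2,x^2)$. For $x\ge1$, the truncated moments of $w$ and $|\xi|$ are comparable. Hence $\mathbb EX_\infty<\infty$ if and only if $\mathcal I<\infty$.

For $j\le k$ we have $\chi(T_k)\le\chi(T_k-T_j)$, so $\mathbb EX_N^2\le2(\mathbb EX_N)^2$. If $\mathbb EX_\infty=\infty$, the Paley-Zygmund inequality gives $\mathbb P(X_\infty=\infty)\ge1/8$. By the Hewitt-Savage law, this probability is one. ∎

**Proof of Lemma 3.** Rescale the two blocks so that $T=I$, and put $t=|\xi_\tau|$. Constants may depend on $K$.

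Let $n=\tau+j$ with $1\le j\le p$. By triangularity of $[f_1\cdots f_p]$, the $j$th coordinate of $Y_n$ is $\xi_\tau+O(1)$, while $(A_{n-1})_{jj}=O(1)$. The Cauchy-Schwarz inequality gives $Z_n^T\Gamma_{n-1}Z_n\ge ct^2$. Therefore

$$|\Gamma_nZ_n|=\frac{|\Gamma_{n-1}Z_n|}{1+Z_n^T\Gamma_{n-1}Z_n}\le\frac{\|\Gamma_\tau\|^{1/2}}{(Z_n^T\Gamma_{n-1}Z_n)^{1/2}}\le\frac Ct.$$

For any $x=(a,b)$ and $j\le p$, we have $t|f_j^Ta|\le|Z_{\tau+j}^Tx|+C|x|$. Hence $t^2|a|^2\le Cx^T\Gamma_{\tau+p}^{-1}x$. Minimizing over $b$ gives $t^2|a|^2\le Ca^TP_{\tau+p}^{-1}a$. This bounds $\operatorname{tr}P_{\tau+p}$, and (9) bounds the terms with $n>\tau+p$. ∎

## B Proof of Sufficiency in Theorem 1

Below, $\kappa_n$ denotes the general term of a series that converges w.p.1. It may change from line to line. Steps 1–3 do not use the value of $\mathcal I$.

**Step 1: the Lyapunov function.** Put

$$V_n(a)=(S_n^{-1}+a^THa)^{1/2},\qquad W_n=V_n(a_n)+\sqrt{1+|b_n|^2}-1.$$

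Then $V_n\le V_{n-1}$, the gradient of $V_n$ is bounded, and its Hessian is $O(\sqrt{S_n})$. For $x=(a,b)$ define

$$\zeta_n(x)=\left(\frac{Y_n^Ta}{S_nV_n(a)}+\frac{U_n^Tb}{n\sqrt{1+|b|^2}}\right)\psi(\xi_n-Z_n^Tx).$$

We have $|\zeta_n|\le C\lambda_n$, where $\lambda_n=z_n/S_n+|U_n|/n$ is step-like and $\sum\mathbb E\lambda_n^2<\infty$. Taylor's formula and (11) give

$$W_n-W_{n-1}\le\zeta_n(x_{n-1})+o(z_n/S_n)+\kappa_n.$$

Indeed, at regular indices the second-order terms are $O(n^{-1/4}|g_n|+|h_n|^2)$. At irregular indices the whole error is $O(|\Gamma_nZ_n|+\lambda_n)$. Both are summable by (7) and Lemma 1.

Put $k=n-d$. If $k,\dots,n$ are all regular and large, then $S_k\ge S_n/2$, and (11) gives

$$\sqrt{S_n}\,|a_{n-1}-a_{k-1}|=O(n^{-1/4}),\qquad |b_{n-1}-b_{k-1}|=O(n^{-9/10}).$$

Hence $\zeta_n(x_{n-1})-\zeta_n(x_{k-1})=O(n^{-1/4}\lambda_n)$. By (7), this difference is summable over these indices, and also over the remaining ones.

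Let $\Delta_n=-\mathbb E\{\zeta_n(x_{k-1})\mid\mathcal F_{k-1}\}$. Along each residue class modulo $d+1$, the variables $\zeta_n(x_{k-1})+\Delta_n$ are martingale differences with summable variances. Thus

$$W_n\le W_{n-1}-\Delta_n+o(z_n/S_n)+\kappa_n. \tag{16}$$

**Step 2: the drift.** Write $x_{k-1}=(a,b)$, $s=Y_n^Ta$ and $r=U_n^Tb$. Average over $\xi_n$ and over the reflection $U_n\to-U_n$, which leaves $Y_n$ and $S_n$ unchanged. This gives

$$2\Delta_n=\mathbb E\left\{\frac{s[\phi(s+r)+\phi(s-r)]}{S_nV_n(a)}+\frac{r[\phi(r+s)+\phi(r-s)]}{n\sqrt{1+|b|^2}}\;\middle|\;\mathcal F_{k-1}\right\}. \tag{17}$$

Both numerators are nonnegative, since $\phi$ is odd and nondecreasing. The first is at least $|s|\phi(|s|)$ if $|s|\ge|r|$. The second is at least $|r|\phi(|r|)$ if $|r|\ge|s|$.

Suppose that $|x_{k-1}|\ge\delta>0$. Choose an $\mathcal F_{k-1}$-measurable $j\le p$ with $|f_j^Ta|\ge c|a|$. Fix $0<c_0<C_0$ so that both $|\xi|$ and $|u_1|$ lie in $[c_0,C_0]$ with positive probability. Consider the event on which

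- $|\xi_{n-j}|\ge c_0$,
- $|\xi_i|\le C_0$ for the other $i\in[k,n)$,
- $c_0\le|u_i|\le C_0$ for all $i\in[k,n)$.

On this event, $S_n\le C(S_k+\xi_{n-j}^2)$. Given $\mathcal F_{k-1}$ and these magnitudes, $s$ and $r$ depend on disjoint sets of fair signs. So, with conditional probability at least $1/4$,

$$|s|\ge c|a||\xi_{n-j}|,\qquad |r|\ge c|b|,$$

and then $\max(|s|,|r|)\ge c\delta$.

If $|r|\ge|s|$, the second fraction in (17) is at least $c_\delta/n$. Otherwise $c\delta\le|s|\le C\sqrt{S_n}|a|$, so $V_n(a)\le C_\delta|a|$ and the first fraction is at least $c_\delta|\xi_{n-j}|/S_n$. Consequently

$$\Delta_n\ge c_\delta\,\mathbb E\left\{\min\Big(\frac{|\xi_k|\mathbf 1_{\{|\xi_k|\ge c_0\}}}{S_k+\xi_k^2},\frac1k\Big)\;\middle|\;\mathcal F_{k-1}\right\}.$$

The last expectation is at least $c/S_k$. Also, $\gamma_k$ exceeds the first entry of the minimum by at most $(1+c_0+|u_k|)/S_k$. Therefore

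$$\Delta_n\ge c_\delta\,\mu_n\mathbf 1_{\{|x_{k-1}|\ge\delta\}},\qquad \mu_n=\mathbb E\{\min(\gamma_k,1/k)\mid\mathcal F_{k-1}\}. \tag{18}$$

**Step 3: comparison of the time scales.** We have

$$\min(\gamma_k,1/k)\ge\gamma_k-\tfrac14k\gamma_k^2,\qquad k\gamma_k^2\le\frac k{S_k}-\frac{k+1}{S_{k+1}}+\gamma_k.$$

The sequence $k/S_k$ converges by the strong law. The martingale series $\sum(\min(\gamma_k,1/k)-\mu_n)$ converges, and $\gamma_n\to0$. Telescoping therefore gives

$$\gamma_n\le\tfrac43\mu_n+\kappa_n,\qquad \frac{z_n}{S_n}\le\sum_{j=1}^n\rho^{j/2}\gamma_{n-j}=C\gamma_n+\kappa_n. \tag{19}$$

**Step 4: conclusion.** Let $\mathcal I=\infty$. Then $\sum\mu_n=\infty$ by Lemma 2 and (19).

Fix $\delta>0$. The increments of $x_n$ tend to zero. Hence (16), (18) and (19) show that, for large $n$,

$$|x_{n-1}|\ge2\delta\quad\Longrightarrow\quad W_n\le W_{n-1}-\tfrac12c_\delta\mu_n+\kappa_n.$$

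Since $W_n\ge0$, the ball $|x|<2\delta$ is visited infinitely often. Each late excursion from it starts with $W_n\le C\delta$. During the excursion, $W_n$ can increase by at most a segment of the convergent series $\sum\kappa_n$. Thus $\limsup W_n\le C\delta$. Letting $\delta\to0$ along a sequence gives $x_n\to0$ w.p.1. ∎

## C Proof of Necessity in Theorem 1

Let $\mathcal I<\infty$. Lemma 2 and (19) give $\sum z_n/S_n<\infty$. Using (11) at regular indices and (7) at the others, we obtain $\sum|g_n|<\infty$. This proves (14).

Note also that $\mathbb E\xi^2=\infty$. Hence the noise is unbounded and $H=\sum f_jf_j^T$.

Fix $\tau$ and a realization for which the preceding statements hold. Add a real number $t$ to $\xi_\tau$, and mark the resulting quantities by a superscript $t$. Then $Y_n^t=Y_n+tf_{n-\tau}$ for $n>\tau$.

Dominated convergence gives $\sum_{j\le n-\tau}\rho^j|Y_{\tau+j}|=o(\sqrt{S_n})$, and $\sum_j\rho^j|U_{\tau+j}|$ is finite. So, along the indices regular for the original realization, and uniformly in $t$,

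$$A_n^t=(S_n+t^2)(H+o(1)),\qquad B_n^t=O\big(n^{1/10}\sqrt{S_n+t^2}\big),\qquad D_n^t=D_n.$$

As in Lemma 1, $|\Gamma_n^tZ_n^t|$ is step-like uniformly in $t$. At the regular indices, (8) gives

$$|g_n^t|=O\big(z_n/S_n+\rho^{n-\tau}+n^{-13/10}\big).$$

Thus $\sum_{n>\tau}|g_n^t|$ converges uniformly in $t$. Each term tends to zero as $|t|\to\infty$, by Lemma 3. Consequently

$$\lim_{t\to\pm\infty}\ \lim_{n\to\infty}a_n^t=a_{\tau-1}\pm\|\psi\|_\infty\,g_\tau. \tag{20}$$

Suppose that $a_n\to0$ w.p.1. Replacing $\xi_\tau$ by an independent copy preserves the law of the data. By Fubini's theorem, for almost every realization, the inner limit in (20) vanishes on a set of $t$ that is unbounded in both directions. Hence $g_\tau=0$ w.p.1.

This holds for every $\tau$, so (9) gives $P_n=P_0$ for all $n$. That contradicts (12). ∎

## D Proof of Theorem 2

Under (15) we have $\mathcal I<\infty$, so $a_n$ converges. Let $E=\{x_n\to0\}$.

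**Step 1: reduction to $\mathbb P(E)=0$.** Since $\sum z_n/S_n<\infty$, (16) shows that $W_n$ converges and $\sum\Delta_n<\infty$. If $a_n\to0$, then $|b_n|$ therefore converges.

Suppose that its limit is positive. When $z_{n-d}\le K$ and $n$ is large, the event $|r|\ge c\ge|s|$ in (17) has conditional probability bounded below. Thus $\Delta_n\ge c/n$ at these indices. They have positive lower density for large $K$, because under (15) $z_n$ is dominated by a finite stationary ergodic sequence. This contradicts $\sum\Delta_n<\infty$. Hence $\{a_n\to0\}=E$ w.p.1.

**Step 2: planting two outliers.** For $\eta\in(0,1)$ and large $N$, put

$$s=N^{1/\beta},\qquad t=s/\eta^2,\qquad \ell=\lfloor\eta^3N\rfloor,\qquad N_1=\lceil t^\beta\rceil.$$

Independently of the data, choose integers $\sigma$ uniformly in $(N,N+\ell]$ and $\tau$ uniformly in $(N+2\ell,N+3\ell]$. Replace $\xi_\sigma$ and $\xi_\tau$ by independent draws conditioned on $|\xi|>\eta s$ and $|\xi|>t$, respectively. Denote the resulting probability by $\mathbb P_N$. Primes refer to the data before replacement.

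The density of the new data law is a product of two independent binomial counts of exceedances, each divided by its mean. By (15), these means are bounded below for fixed $\eta$. The density thus has bounded second moment, and

$$\mathbb P_N(G)\le C_\eta\,\mathbb P(G)^{1/2}$$

for every event $G$ determined by the data.

Choose $E_N\in\mathcal F_N$ with $\mathbb P(E\triangle E_N)\to0$. Let $G_N$ be the union of three events:

- $E\triangle E_N$,
- $E\cap\{\sup_{n\ge N/2}|b_n|>\eta\}$,
- the failure of (12) for some $n\ge N/2$.

For fixed $\eta$, we have $\mathbb P_N(G_N)\to0$. Now let $\eta=\eta_N\to0$ so slowly that this remains true and $\eta\ge1/\log N$.

We work outside $G_N$, and $O_P,o_P$ refer to $\mathbb P_N$. By (15), $|\xi_\sigma|=O_P(\eta s)$ and $|\xi_\tau|=O_P(t)$. With probability tending to one, $S_n\ge S_n'$ for all $n$.

**Step 3: estimates on an interval.** Fix $q\in(1/2,1)$ with $2q>\beta$. For $J=(n_0,n_1]$, put $\|z\|_J=(\sum_Jz_n^{2q})^{1/(2q)}$. This dominates the Euclidean norm.

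A union bound gives $\mathbb P(z_n'>x)\le Cx^{-\beta}$. Truncation at $x$ and Markov's inequality then give the first bound below:

$$\mathbb P(\|z'\|_J>x)\le C|J|x^{-\beta},\qquad \mathbb P(S_n'<x^2)\le Cx^\beta/n. \tag{21}$$

The second follows from $\mathbb P(S'_n<x^2)\le\mathbb P(|\xi|\le x)^{n-1}$. Planting increases $\|z\|_J$ by at most $C(|\xi_\sigma|+|\xi_\tau|)$, and the last term is absent if $n_1\le\tau$.

For $n_0\ge N$, define

$$\pi_J=\operatorname{tr}P_{n_0-d},\qquad \omega_J=\operatorname{tr}(P_{n_0-d}-P_{n_1})\le\pi_J,\qquad \bar a_J=\max_{n_0\le n\le n_1}|a_n|,$$

$$M_n=P_{n-d}Y_n\,\psi(\xi_n-U_n^Tb_{n-d-1}).$$

Being bounded and Lipschitz, $\psi$ is Hölder continuous of order $q$. By (8) and (12), $|a_n-a_{n-1}-M_n|$ is at most a constant times

$$|g_n|(z_n|a_{n-1}|)^q+\|P_{n-d}-P_n\|z_n+\pi_Jz_n|U_n||b_{n-1}-b_{n-d-1}|+\pi_J\frac{\|B_n\||U_n|}n.$$

Sum over $J$. For the first and third terms, use the Cauchy-Schwarz inequality with (9) and (12). For the second, bound the norm by the trace and telescope. For the fourth, condition on the noise and use martingale orthogonality to obtain

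$$\mathbb E_N\{\|B_n\||U_n|\mid\text{noise}\}\le C\Big(n+\sum_{i<n}\xi_i^2\Big)^{1/2}\le C\sqrt{S_n}.$$

The result is

$$\sum_J|a_n-a_{n-1}-M_n|\le C\Big\{\omega_J^{1/2}(\bar a_J\|z\|_J)^q+(\omega_J+N^{-2/5}\pi_J)\|z\|_J+\vartheta_J\pi_J\sqrt{S_{n_1}}\log\frac{n_1}{n_0}\Big\}, \tag{22}$$

where $\mathbb P_N(\vartheta_J>x)\le C/x$.

The variable $M_n$ changes sign when $(\xi_n,U_n)$ does, and $|M_n|\le C\pi_Jz_n$. Condition on $\sigma,\tau$, all magnitudes and $\mathcal F_{n_0-d-1}$, and apply Doob's inequality on residue classes modulo $d+1$. After enlarging $\vartheta_J$, with a tail bound of the same form, we get

$$\max_{k\in J}\Big|\sum_{n_0<n\le k}M_n\Big|\le\vartheta_J\pi_J\|z\|_J. \tag{23}$$

**Step 4: the window before the large outlier.** Let $J_*=(N,\tau]$. By (21),

$$\|z'\|_{(N-d,\,N+3\ell+p]}=O_P(\eta^{3/\beta}s)=o_P(\eta s).$$

Put $T=\operatorname{diag}(sI_p,\sqrt NI_m)$. The index $N-d$ is regular with probability tending to one. By (10) and (21), $T\Gamma_{N-d}T$ and its inverse are $O_P(1)$. Moreover,

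$$\sum_{N-d<n\le\tau}|T^{-1}Z_n|^2=O_P(\eta^2).$$

Hence $T\Gamma_\tau T$ and its inverse are $O_P(1)$, $S_\tau=O_P(s^2)$, and

$$\pi_{J_*}=O_P(s^{-2}),\quad \omega_{J_*}=O_P(\eta^2s^{-2}),\quad \|z\|_{J_*}=O_P(\eta s),\quad \log(\tau/N)=O(\eta^3). \tag{24}$$

**Step 5: the motion after the large outlier.** Lemma 3 now applies with $K=O_P(1)$. It gives $\operatorname{tr}P_{\tau+p}=O_P(t^{-2})$, and the first $2d$ increments of $a_n$ after $\tau$ are $O_P(1/t)$.

Cover the remaining indices by $J_0=(\tau+2d,N_1]$ and $J_k=(2^{k-1}N_1,2^kN_1]$, $k\ge1$. Put $t_k=2^{k/\beta}t$. For any fixed $\epsilon>0$, a union bound using (12) and (21) shows that

$$\frac{\|z\|_{J_k}+\sqrt{S_{2^kN_1}}}{t_k}+t_k^2\pi_{J_k}+\vartheta_{J_k}\le O_P(1)\,2^{\epsilon k}$$

simultaneously for all $k\ge0$. The bound on $\pi_{J_0}$ here comes from Lemma 3.

Let $\bar a=\sup_{n\ge\tau}|a_n|$. Take $\epsilon$ small enough and sum (22) and (23) over $k$. The resulting geometric series converge because $q<1$. On $E$, where $a_n\to0$, we obtain

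$$t\bar a\le O_P(1)\{(t\bar a)^q+\log(1/\eta)\}.$$

Since $q<1$, it follows that on $E$

$$|a_\tau|=O_P\big(t^{-1}\log(1/\eta)\big)=o_P(\eta/s). \tag{25}$$

**Step 6: the displacement by the moderate outlier.** Put $X=s\bar a_{J_*}/\eta$. By (24), the right side of (22) for $J_*$ is $o_P(\eta/s)(1+X^q)$, and that of (23) is $O_P(\eta/s)$. On $E$, (25) therefore gives $X\le O_P(1)+o_P(1)X^q$. Thus $X=O_P(1)$, and

$$a_N+\sum_{J_*}M_n=o_P(\eta/s)\quad\text{on }E. \tag{26}$$

Set $f_j=0$ for $j\le0$, and make three replacements in $M_n$.

- Replace $Y_n$ by $\xi_\sigma f_{n-\sigma}$. The proof of (23), with $z'$ in place of $z$, bounds the total error by $o_P(\eta/s)$.
- Replace $P_{n-d}$ by $P_{N-d}$. The total error is at most $C\omega_{J_*}|\xi_\sigma|=o_P(\eta/s)$.
- Delete $U_n^Tb_{n-d-1}$. On $E$ we have $|b_{n-d-1}|\le\eta$, so the total error is $O_P(\eta^2/s)$.

We have $\tau-\sigma\to\infty$, $|\xi_\sigma|>\eta s$ and $P_{N-d}^{-1}=O_P(s^2)$. Hence (26) becomes

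$$\Xi+R_N=o_P(1)\ \text{ on }E,\qquad \Xi=\sum_{j\ge1}f_j\psi(\xi'_{\sigma+j}),\quad R_N=\frac{P_{N-d}^{-1}a_N}{\xi_\sigma}.$$

The vector $\Xi$ is independent of $(R_N,\mathbf 1_{E_N})$, and its law does not depend on $N$. It is not constant, because the noise is symmetric and unbounded and $\psi$ is odd, monotone and nonzero. So there is $\delta>0$ with $\mathbb P(|\Xi+v|\le\delta)\le1-\delta$ for every $v$. Therefore

$$\mathbb P(E)+o(1)=\mathbb P_N\big(E_N\cap\{|\Xi+R_N|\le\delta\}\big)\le(1-\delta)\,\mathbb P(E)+o(1).$$

This forces $\mathbb P(E)=0$, which completes the proof. ∎
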